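\documentclass[lettersize,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage{array}
\usepackage{cite}
\begin{document}

\title{Strong Convexity of Lie Group Hessian Fitting: a Scalar Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This report gives a short proof of Li's theorem that the Hessian fitting criterion of preconditioned stochastic gradient descent (PSGD) is strongly convex in the general linear group modulo rotations. In the eigenbasis of the update, the criterion splits exactly into $n$ scalar terms $ad^2+bd^{-2}$. The Cauchy-Schwarz inequality bounds each product $ab$ from below, whatever the current preconditioner is. The theorem follows with its original constant, and no matrix perturbation expansion or matrix inequality is needed. The same splitting also gives a version of the bound for steps of finite size, and global strong convexity along geodesics.
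\end{abstract}

\begin{IEEEkeywords}
Hessian fitting, preconditioner, Lie group, strong convexity, geodesic convexity.
\end{IEEEkeywords}

\section{Introduction}

This report concerns the fitting of a preconditioner $P\succ 0$ to an unknown $n\times n$ Hessian $H$. Given a probe $v\sim\mathcal{N}(0,I)$ and the product $h=Hv$, the preconditioned stochastic gradient descent (PSGD) method \cite{Li18} scores $P$ by $h^TPh+v^TP^{-1}v$. The mean of this score is
\begin{equation}\label{criterion}
    c(P)={\rm tr}(PH^2+P^{-1}).
\end{equation}
PSGD stores a factor $Q$ of $P=Q^TQ$ and updates it multiplicatively, $dQ=\mathcal{E}Q$. The main theorem of Li \cite[Proposition 5]{Li24} states that, once rotations of $Q$ are factored out, (\ref{criterion}) is strongly convex in the local coordinate $\mathcal{E}$, with a constant independent of $Q$. Three lines of earlier work are relevant here.
\begin{enumerate}
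\item The closest is the proof in \cite{Li24}, the only one we know of. It expands the criterion to second order in a general matrix $\mathcal{E}$, passes to symmetric $\mathcal{E}$ through polar decompositions, and applies a matrix form of the arithmetic-geometric mean (AM-GM) inequality to $QQ^T$.
\item Zadeh, Hosseini and Sra \cite[Theorem 3]{GMML} show that ${\rm tr}(PA+P^{-1}B)$ is strictly geodesically convex for $A,B\succ 0$, using an operator inequality for the matrix geometric mean. Their theorem gives no strong convexity constant.
\item Testing convexity on a matrix group by diagonalizing the direction of motion is a standard device, familiar from the work of Kempf and Ness \cite{KN}. A version for positive definite matrices is stated in \cite[Appendix A.3]{SU}.
\end{enumerate}

Our contribution is to observe that the device in 3), together with the identity $(Q^Tu)^T(Q^{-1}u)=u^Tu$, reduces Li's theorem to a calculation with scalars; see Proposition 1 in Section III.A. The theorem, its constant, and the use of an AM-GM inequality to obtain that constant are due to \cite{Li24}. Because our reduction is exact, it also yields two stronger forms of convexity, given in Section IV. The proof of the theorem does not depend on them.

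As for notation, $A\succ 0$ says that $A$ is symmetric positive definite (SPD), and $A^{0.5}$ is then its unique SPD square root. We write $\|x\|$ for the Euclidean norm, $\|A\|_2$ and $\|A\|_F$ for the spectral and Frobenius norms, and GL$(n,\mathbb{R})$ for the group of invertible real $n\times n$ matrices.

\section{The Problem Setups}

As in \cite{Li24}, $H$ is symmetric with $\lambda_{\min}(H)\ge\lambda_0>0$ throughout. We use this only in the form
\begin{equation}\label{assumption}
    \|Hx\|\ge\lambda_0\|x\|,\qquad x\in\mathbb{R}^n.
\end{equation}
Indefinite Hessians, noisy products and gradient whitening need no separate treatment. In each case the mean score is (\ref{criterion}) with $(E[hh^T])^{0.5}$ in place of $H$, so our results apply whenever $\lambda_{\min}(E[hh^T])\ge\lambda_0^2$.

The relation $R_{\rm polar}$ of \cite{Li24} identifies matrices with the same polar factor $(Q^TQ)^{0.5}$. A class of GL$(n,\mathbb{R})/R_{\rm polar}$ is therefore the set of all factors $Q$ of one SPD matrix $P=Q^TQ$. For a symmetric $\mathcal{E}$ with $I+\mathcal{E}\succ 0$, the value of the criterion at the updated factor $(I+\mathcal{E})Q$ is
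\begin{equation}\label{FQ}
    F_Q(\mathcal{E})=c\left(Q^T(I+\mathcal{E})^2Q\right).
\end{equation}
Li's theorem consists of two assertions. First, symmetric $\mathcal{E}$ suffice as local coordinates of the quotient around any $Q$. Second, the quadratic term of $F_Q$ at $\mathcal{E}=0$ is at least $2\sqrt{3}\lambda_0\|\mathcal{E}\|_F^2$. Note that the origin of the coordinates moves with $Q$. The Appendix shows that this is essential.

\section{Strong Convexity in GL$(n,\mathbb{R})$}

\subsection{The Theorem and Its Proof}

\emph{Proposition 1 (Li's theorem): }For every $Q\in{\rm GL}(n,\mathbb{R})$, the following hold.
\begin{enumerate}
\item[(a)] Each class of GL$(n,\mathbb{R})/R_{\rm polar}$ contains exactly one matrix $(I+\mathcal{E})Q$ with $I+\mathcal{E}\succ 0$.
\item[(b)] For every symmetric $\mathcal{E}$,
\begin{equation}\label{main}
    \frac{1}{2}\left.\frac{d^2}{dt^2}F_Q(t\mathcal{E})\right|_{t=0}\ \ge\ 2\sqrt{3}\,\lambda_0\|\mathcal{E}\|_F^2.
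\end{equation}
\end{enumerate}

\emph{Proof: }(a) The equation $Q^T(I+\mathcal{E})^2Q=P$ has the unique SPD solution $I+\mathcal{E}=(Q^{-T}PQ^{-1})^{0.5}$.

(b) Write $\mathcal{E}=\sum_i e_iu_iu_i^T$ with $u_1,\ldots,u_n$ orthonormal, and put $x_i=Q^Tu_i$ and $y_i=Q^{-1}u_i$. For small $t$, the matrix $Q^T(I+t\mathcal{E})^2Q$ is $\sum_i(1+te_i)^2x_ix_i^T$, and its inverse $Q^{-1}(I+t\mathcal{E})^{-2}Q^{-T}$ is $\sum_i(1+te_i)^{-2}y_iy_i^T$. Hence
\begin{equation}\label{split}
    F_Q(t\mathcal{E})=\sum_{i=1}^n\left[a_i(1+te_i)^2+b_i(1+te_i)^{-2}\right],\qquad a_i=\|Hx_i\|^2,\quad b_i=\|y_i\|^2.
\end{equation}
By (\ref{assumption}) and the Cauchy-Schwarz inequality,
\begin{equation}\label{product}
    \sqrt{a_ib_i}\ \ge\ \lambda_0\|x_i\|\,\|y_i\|\ \ge\ \lambda_0\,x_i^Ty_i\ =\ \lambda_0.
\end{equation}
The coefficient of $t^2$ in (\ref{split}) is $\sum_i(a_i+3b_i)e_i^2$. Since $a_i+3b_i\ge2\sqrt{3a_ib_i}\ge2\sqrt{3}\lambda_0$ and $\sum_ie_i^2=\|\mathcal{E}\|_F^2$, this gives (\ref{main}).
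\hfill $\square$

\subsection{Comparison with the Original Proof}

The conclusion in \cite{Li24} is written in terms of ${\rm vech}(\mathcal{E})$, the vector of the upper triangular entries of $\mathcal{E}$. Let $S$ be the duplication matrix, so that $S\,{\rm vech}(\mathcal{E})$ lists all $n^2$ entries. Then $\|\mathcal{E}\|_F=\|S\,{\rm vech}(\mathcal{E})\|\ge\|{\rm vech}(\mathcal{E})\|$. Thus (\ref{main}) bounds the matrix of the quadratic term, called the Hessian in \cite{Li24}, from below by $2\sqrt{3}\lambda_0S^TS$ and hence by $2\sqrt{3}\lambda_0I$. These are exactly the bounds obtained there.

The constant cannot be improved for any $H$. Take $\lambda_0=\lambda_{\min}(H)$ with unit eigenvector $u$, and let $\mathcal{E}=uu^T$ and $Q=qI$. The left side of (\ref{main}) is $\lambda_0^2q^2+3q^{-2}$, which equals $2\sqrt{3}\lambda_0$ at $q^2=\sqrt{3}/\lambda_0$.

Table I lists the steps of the two proofs. The original one expands first and diagonalizes $QQ^T$ last, so every step in between involves matrices that do not commute. Diagonalizing $\mathcal{E}$ at the outset removes those steps. It also shows why $Q$ drops out of the constant. The vectors $x_i$ and $y_i$ have inner product $1$, so no choice of $Q$ can make both of them short.

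\begin{table}[h]
\caption{The steps of the two proofs.}
\begin{center}
\begin{tabular}{|l|p{7.2cm}|p{4.8cm}|}
\hline
Step & Proof in \cite{Li24} & Proof of Proposition 1\\
\hline
Symmetric $\mathcal{E}$ suffice & Two polar decompositions, and a comparison of their factors & One square root\\
\hline
Quadratic term & Expand $(P+dP)^{-1}$, substitute $dP=Q^T(\mathcal{E}+\mathcal{E}^T+\mathcal{E}^T\mathcal{E})Q$, collect terms, then specialize to $\mathcal{E}=\mathcal{E}^T$ & Read off from the scalars $(1+te_i)^{\pm2}$ in (\ref{split})\\
\hline
Lower bound & A matrix AM-GM lemma proved by diagonalization, and repeated use of trace monotonicity in the semidefinite order & Cauchy-Schwarz for two vectors, and AM-GM for two numbers\\
\hline
\end{tabular}
\end{center}
\end{table}

\section{Strong Convexity beyond the Second Order Approximation}

\subsection{Steps of Finite Size}

The analysis in \cite{Li24} discards a third order remainder whose size depends on $Q$. Identity (\ref{split}) lets us keep it. Let $\nabla_Q=2(QH^2Q^T-Q^{-T}Q^{-1})$.

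\emph{Proposition 2: }If $I+\mathcal{E}\succ 0$ and $\|\mathcal{E}\|_2\le\delta$, then for every $Q\in{\rm GL}(n,\mathbb{R})$,
\begin{equation}\label{finite}
    F_Q(\mathcal{E})\ \ge\ F_Q(0)+{\rm tr}(\nabla_Q\mathcal{E})+\frac{2\sqrt{3+2\delta}}{1+\delta}\,\lambda_0\|\mathcal{E}\|_F^2.
\end{equation}

\emph{Proof: }All $e_i$ lie in $(-1,\delta]$, so (\ref{split}) holds at $t=1$. For $e>-1$,
\[
    (1+e)^{-2}=1-2e+w(e)e^2,\qquad w(e)=\frac{3+2e}{(1+e)^2}=\frac{2}{1+e}+\frac{1}{(1+e)^2},
\]
and $w$ is positive and decreasing. Also, ${\rm tr}(\nabla_Q\mathcal{E})=\sum_ie_iu_i^T\nabla_Qu_i=2\sum_i(a_i-b_i)e_i$. Therefore
\[
    F_Q(\mathcal{E})-F_Q(0)-{\rm tr}(\nabla_Q\mathcal{E})=\sum_i\left[a_i+w(e_i)b_i\right]e_i^2\ \ge\ 2\sqrt{w(\delta)}\,\lambda_0\sum_ie_i^2,
\]
where the last step uses the AM-GM inequality and (\ref{product}).
\hfill $\square$

The constant in (\ref{finite}) tends to $2\sqrt{3}\lambda_0$ as $\delta\to0$. Taking $\delta=1$ gives the constant $\sqrt{5}\lambda_0$ for all symmetric steps with $\|\mathcal{E}\|_2<1$.

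\subsection{Convexity along Geodesics}

We may also follow the group flow $e^{tG}Q$ itself, in place of its linearization $(I+tG)Q$.

\emph{Proposition 3: }Let $Q\in{\rm GL}(n,\mathbb{R})$, let $G$ be symmetric, and put $P(t)=Q^Te^{2tG}Q$. Then for all real $t$,
\begin{equation}\label{geodesic}
    \frac{d^2}{dt^2}c(P(t))\ \ge\ 8\lambda_0\|G\|_F^2.
\end{equation}

\emph{Proof: }Write $G=\sum_ig_iu_iu_i^T$ with orthonormal $u_i$, and define $a_i$ and $b_i$ from the $u_i$ as before. The calculation leading to (\ref{split}) gives $c(P(t))=\sum_i(a_ie^{2tg_i}+b_ie^{-2tg_i})$. Differentiating twice multiplies the $i$-th summand by $4g_i^2$, and each summand is at least $2\sqrt{a_ib_i}\ge2\lambda_0$ by (\ref{product}).
\hfill $\square$

Any two SPD matrices $P_0$ and $P_1$ are joined by such a curve. Put $M=P_0^{-0.5}P_1P_0^{-0.5}$, $Q=P_0^{0.5}$ and $G=0.5\log M$, so that $P(t)=P_0^{0.5}M^tP_0^{0.5}$. By (\ref{geodesic}), $c(P(t))-\lambda_0t^2\|\log M\|_F^2$ is convex in $t$, and thus
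\begin{equation}\label{global}
    c(P(t))\ \le\ (1-t)\,c(P_0)+t\,c(P_1)-\lambda_0\,t(1-t)\|\log M\|_F^2,\qquad 0\le t\le1.
\end{equation}
In the affine-invariant metric ${\rm tr}\left((P^{-1}dP)^2\right)$, this curve is the geodesic from $P_0$ to $P_1$, and its length is $\|\log M\|_F$ \cite[Theorem 6.1.6]{Bhatia}. So (\ref{global}) says that $c$ is geodesically $2\lambda_0$-strongly convex on the whole quotient.

If $P_0$ and $P_1$ are diagonal, so is $P(t)$. If they are Kronecker products of SPD factors of matching sizes, so is $P(t)$, because products and powers act factor by factor (compare \cite{Wiesel}). Hence the fitting problem remains geodesically strongly convex within either family of sparse preconditioners, whether or not $H$ has the same structure.

\section{Conclusion}

We have proved Li's strong convexity theorem from the exact splitting (\ref{split}) and the product bound (\ref{product}). The hypotheses and the constant are those of the original theorem, and all differentiation is done on scalars. The same two facts control steps of finite size and give strong convexity along every geodesic.

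\section*{Appendix: Why the Origin of the Coordinates Must Move}

One might read Li's theorem as saying that $F_Q$ is convex on the whole ball $\|\mathcal{E}\|_2<1$ for each fixed $Q$. That statement is not proved in \cite{Li24}, and it is false. Take $n=2$, $H=I$, $Q={\rm diag}(q,1)$, and the line segment
\[
    I+\mathcal{E}_s=\frac{1}{10}\begin{bmatrix}2+s&s\\ s&1+s\end{bmatrix},\qquad 1\le s\le7.
\]
These matrices are SPD with trace at most $1.7$, so $\|\mathcal{E}_s\|_2<1$. By (\ref{FQ}),
\[
    \lim_{q\to0}q^2F_Q(\mathcal{E}_s)=\left[(I+\mathcal{E}_s)^{-2}\right]_{11}=\frac{100\left[(1+s)^2+s^2\right]}{(2+3s)^2}.
\]
At $s=1$, $4$ and $7$, this limit equals $20$, $4100/196>20.9$ and $11300/529<21.4$, respectively. The middle value exceeds the mean of the other two. Hence $F_Q$ is not convex on the segment when $q$ is small enough.

\end{document}
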